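# The trajectories of optimal probabilistic relaxation labeling

Claude

*Autonomous unpublished manuscript*

*Incrementally optimal updating (IOU) replaces the a posteriori probability vector (PP) of each pixel by the exact posterior given the PPs in its neighbourhood. Poole left open whether the PPs converge. We show that they need not, even in his own hidden Markov model, and we determine what they can do instead. The successive probabilities given to a set of classes obey one evident constraint: each is honest given its predecessor. Every random sequence obeying this constraint, contracted towards 1/2 by any fixed factor c < 1, occurs after a delay of six iterations at a fixed positive fraction of the pixels. The labels form a finite, stationary, mixing Markov chain, with some zero transition probabilities, which depends only on c. Only the data distributions depend on the sequence. Consequently there are such models in which the most probable label changes infinitely often at all but an arbitrarily small fraction of the pixels.*

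*A similar theorem holds for a two-dimensional Markov field when the raw data are retained, as in auto-context. Outside the hidden Markov model, a four-pixel Gaussian example fails to converge for an open set of noise levels.*

Relaxation labeling classifies an image by giving each pixel a probability vector and repeatedly revising it in the light of its neighbours. Anyone who runs it must decide when to stop, and would like to know that the probabilities settle. For fixed compatibility coefficients there is a convergence theory [4]. Poole [8], with a formulation close to Peleg's [7], studied the scheme in which every revision is the exact Bayesian one. This is what a cascade of local classifiers computes when each stage is perfectly trained. He observed that its error rate cannot rise, and recorded the convergence of the PPs as unproved.

We write $Y_i$ for the class of pixel $i$, with values in a finite set $\Phi$, and $X_i$ for its data. The symbol $\mathbf D$ denotes a probability vector, and MAP stands for maximum *a posteriori* probability. A *bit* is a random variable with values $\pm1$, and it is *fair* if its mean is zero. Identities between random variables or events hold almost surely.

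## The incrementally optimal updating (IOU) scheme

In one dimension the scheme is
$$\mathbf q_i^0=\mathbf D(Y_i\mid X_i),\qquad \mathbf q_i^{t+1}=\mathbf D(Y_i\mid \mathbf q_{i-1}^t,\mathbf q_i^t,\mathbf q_{i+1}^t).$$
The three PPs on the right are the *inputs* of pixel $i$ at time $t$. The pixel *recognises* an event at time $t$ if these inputs determine whether it has occurred.

Call random variables $p_1,p_2,\dots$ an *honest sequence* for a bit $Z$ if
$$E[Z\mid p_1]=p_1,\qquad E[Z\mid p_k,p_{k+1}]=p_{k+1}\quad(k\ge1).$$
Fix a map $\phi:\Phi\to\{\pm1\}$, and let $\mu_i^t$ be the mean of $\phi$ under $\mathbf q_i^t$. Both $\mu_i^t$ and $\mu_i^{t+1}$ are functions of the inputs at time $t$. So, in any image model, $(\mu_i^t)_t$ is honest for $\phi(Y_i)$. In particular
$$E(\phi(Y_i)-\mu_i^t)^2-E(\phi(Y_i)-\mu_i^{t+1})^2=E(\mu_i^{t+1}-\mu_i^t)^2. \tag{1}$$
The loss therefore decreases and the steps are square-summable.

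Earlier work on such schemes proves consequences of this kind. Tu and Bai [10] show that the training loss of auto-context cannot increase. Mossel and Tamuz [6] obtain square-summable steps for agents estimating one common quantity from independent Gaussian samples, and conjecture convergence in that model, which we do not treat.

The closest realisation theorems concern Bayesian dialogues [2]. Geanakoplos and Polemarchakis [3], and Di Tillio, Lehrer and Samet [1], realise prescribed numerical sequences of opinions at a single state, with a freely chosen information structure. Their speakers remember everything, so their opinions are martingales and converge almost surely. We prescribe the whole law of a sequence which need not be a martingale, and we do so within a hidden Markov model.

## Theoretical analysis of IOU

### The tooth-comb model

This is Poole's name for the following model. The classes $(Y_i)_{i\in\mathbb Z}$ form a stationary first-order Markov chain. The data are class-conditionally independent (CCI): given all the classes they are independent, and the law of $X_i$ depends only on $Y_i$. His benchmark is the single-stage posterior
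$$\mathbf F_i^t=\mathbf D(Y_i\mid X_{i-t},\dots,X_{i+t}).$$
We call $[i-t,i+t]$ the *window* of pixel $i$ at time $t$. The PP $\mathbf q_i^t$ is a function of the data in this window.

### Which honest sequences occur?

**Theorem 1** *For each $c\in(0,1)$ there are an irreducible aperiodic stationary chain on 522 classes, a map $\phi$ and a number $\delta>0$ with the following property. For every honest sequence $(p_k)$ one can choose the class-conditional data distributions so that, at each pixel $i$, conditionally on an event of probability $\delta$,*
$$(\mu_i^{k+6})_{k\ge1}\ \text{ has the law of }\ (c\,p_k)_{k\ge1}.$$

The factor $c$ only keeps the pixel away from certainty. Suppose that $|E[Z\mid p_1,p_2,\dots]|\le c$. Then $(p_k/c)$ is honest for a bit with conditional mean $E[Z\mid p_1,p_2,\dots]/c$, so $(p_k)$ itself occurs. Up to this margin, the delay and the conditioning, honesty is necessary and sufficient.

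We draw the main consequences before giving the proof.

### Do the PPs converge?

**Theorem 2** *(i) For every $\varepsilon>0$ there is a tooth-comb model, with a finite irreducible aperiodic chain, in which $\mathbf q_i^t$ does not converge in probability and, with probability at least $1-\varepsilon$, the MAP label of pixel $i$ changes infinitely often.*

*(ii) For the chain of theorem 1 and every $n\ge1$, there are data distributions for which $E(\phi(Y_i)-\mu_i^t)^2$ falls by at least $\delta c^2$ at iteration $n+7$.*

*In both cases $\mathbf F_i^8$ is already the posterior given the whole image.*

*Proof.* Let $Z$ be a fair bit and $N$ an independent standard normal vector in $\mathbb R^2=\mathbb C$. Put
$$\alpha_1=1,\quad \alpha_{k+1}=\alpha_k(1+\mathrm i/k),\quad h_k=|\alpha_k|^2Z+\alpha_k\cdot N,\quad p_k=\tanh h_k .$$
Turning a vector by many small orthogonal steps is a device familiar from divergent products of projections [5]. Since $\alpha_k\cdot\alpha_{k+1}=|\alpha_k|^2$, the pair $(h_k,h_{k+1})$ is equivalent to the vector $\alpha_{k+1}Z+N$. Given this vector, $Z$ has mean $\tanh h_{k+1}$. Also $E[Z\mid h_1]=p_1$, so the sequence is honest.

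The lengths $|\alpha_k|$ tend to a finite limit $\rho$, while $\arg\alpha_k\to\infty$ in vanishing steps. Hence $p_k$ has different almost sure limits along different subsequences, and it changes sign infinitely often when $|N|>\rho$.

Apply theorem 1. In its proof, $\phi$ reads one component of the label, and the PP is a product over components. A change of sign therefore changes the MAP label. This gives (i) with some probability $\delta'>0$ in place of $1-\varepsilon$. Now superimpose $n$ independent copies of the model, so that labels and data are $n$-tuples. IOU acts on the copies separately, and the probability is at least $1-(1-\delta')^n$.

For (ii), take $p_k=0$ for $k\le n$ and $p_k=Z$ afterwards, and use (1). The last assertion holds because the image constructed below consists of independent blocks of length nine. ∎

Independent rows give the same conclusions for four-connected images.

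The proof of theorem 1 has two ingredients. Two pixels decrypt each other's PPs in an endless exchange, and a third can read only $p_k$ from the current message. The second ingredient makes these messages genuine PPs of a Markov chain.

We shall identify conditional means by the following observation.

**Lemma 1** *Suppose a pixel recognises an event $H$ belonging to a σ-field $\mathcal J$. Let $V$ be bounded. Suppose that on $H$ the inputs agree with $\mathcal J$-measurable variables, and $E[V\mid\mathcal J]$ agrees with a function of the inputs. Then $E[V\mid\text{inputs}]=E[V\mid\mathcal J]$ on $H$.*

*Proof.* For bounded $g$, the variable $1_H\,g(\text{inputs})$ is $\mathcal J$-measurable, and so is orthogonal to $V-E[V\mid\mathcal J]$. ∎

### Can two pixels release a sequence one term at a time?

Let $(p_k)$ be honest for a fair bit $Z$, and put $p_{-1}=p_0=0$.

A *register* consists of independent triples $(s_j,U_j,b_j)$, $j\ge1$, and a bit $\sigma$. Here $s_j$ is a fair bit, $U_j$ is uniform on $(0,1)$ and independent of $s_j$, and $b_j$ is a bit with conditional mean $s_jU_j$. Given all the triples, $\sigma$ has mean $\sum_j2^{-j}b_j$. Put $U_0=D_0=0$ and
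$$D_k=\sum_{j<k}2^{-j}b_j+2^{-k}s_kU_k\qquad(k\ge1).$$
The possible values of the first sum are $2^{2-k}$ apart. Thus $D_k$ determines $b_1,\dots,b_{k-1},s_k,U_k$. Also $0<|D_k|<1$ for $k\geq1$.

Because $s_j$ is fair, $b_j$ is fair and independent of $U_j$. Hence $\sigma$ is fair and independent of the sequence $U=(U_j)$, and
$$E[\sigma\mid D_{\le k},U]=D_k. \tag{2}$$

Take two registers, independent of each other and of $(Z,p)$. Mark the second with primes, and call their bits $\sigma^1$ and $\sigma^2$. Using the $U$'s as one-time pads [9], define two *keys*, with addition modulo 1:
$$K=\big(\tfrac14D_{k+1}+U'_k\big)_{k\ge0},\qquad
L=\big(\tfrac14D'_{k+1}+U_k,\ \ \tfrac14p_k+U'_{k+1}\big)_{k\ge0}.$$
Code each key by a Borel injection into $(0,1)$ and multiply it by its own independent fair sign. From now on $K$ and $L$ denote these numbers.

**Lemma 2** *For every $k\ge0$:*

*(a) $D_{k+1}$ is a function of $(K,D'_k)$, and $E[\sigma^1\mid K,D_{\le k+1},D'_{\le k}]=D_{k+1}$.*

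*(b) $D'_{k+1}$ is a function of $(L,D_k)$, and $E[\sigma^2\mid L,Z,D_{\le k},D'_{\le k+1}]=D'_{k+1}$.*

*(c) $p_k$ is a function of $(L,D'_{k+1})$, and $E[Z\mid L,D'_{k+1},p_{k-1}]=p_k$.*

*(d) $\sigma^1$ is independent of $(L,Z,\sigma^2)$.*

*Proof.* The first claims in (a)–(c) follow by subtracting a pad. For the conditional means, we may delete from the conditioning any entries whose pads are independent of everything else involved.

(a) Delete the entries of $K$ with index $j>k$. The others are functions of $D_{\le k+1}$ and $D'_{\le k}$. Apply (2).

(b) Condition in addition on $p$ and $U'$. Delete the entries padded by $U_j$, $j>k$. The others are functions of the remaining variables. Apply (2) to the second register, and average out the additional conditioning.

(c) Delete the entries padded by $U_j$, $j\ge1$. The entries of index 0 are equivalent to $D_1'$. For $j\notin\{0,k\}$, the pads $U'_{j+1}$ are independent of $(D'_1,D'_{k+1},Z,p)$, because $D'_{k+1}$ involves those triples only through $b'_{j+1}$. Delete these entries too. What remains is $E[Z\mid D_1',D'_{k+1},p_{k-1},p_k]=p_k$.

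(d) The triple depends on the first register only through $U$. ∎

Finally, put $\sigma^3=Z$, and let $M=\pm(1+K)/2$ with a new independent fair sign. Thus $M$ determines $K$. Given everything so far, let $\sigma^0,\beta,\lambda$ be independent bits with means $K,M,L$ respectively. The three fair signs give the following facts about the variables of this subsection:

- $\beta$ is fair and independent of all the others taken together, except $M$;
- the same holds for $\sigma^0$, except $K$ and $M$;
- the same holds for $\lambda$, except $L$.

In particular $\sigma^0,\sigma^1,\sigma^2,\sigma^3,\beta,\lambda$ are six independent fair bits.

### Can a pixel forget the one thing it needs?

Suppose a pixel hears two equally reliable witnesses who cancel. Its PP returns to $1/2$, and it forgets who said what. If it later learns that one witness was guessing, it needs the testimony of the other, which it no longer has.

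Formally, a *layer* has a fair *end bit* $e$, a *wire* $w\in\{-1,0,1\}$ and two *readings* $\xi,\eta$, with
$$w=re,\qquad \xi=\nu e,\qquad \eta=\nu'e .$$
The *noise* $(\nu,r,\nu')$ is independent of $e$. The bit $\nu$ has mean $c$ and is independent of $(r,\nu')$. The variable $r\in\{0,1\}$ has mean $c$. The bit $\nu'$ equals $-1$ if $r=1$, and is fair if $r=0$. The law of the layer factorises as $P(e,w)P(\xi\mid e)P(\eta\mid w)$. Since $E\nu'=-c$,
$$E[e\mid\xi]=c\xi,\qquad E[e\mid\xi,\eta]=\frac{c(\xi-\eta)}{1+c^2},\qquad
E[e\mid\xi,\eta,w]=\begin{cases}w,&w\ne0,\\ c\xi,&w=0.\end{cases} \tag{3}$$

The posterior of $w$ given any specified subset of the two readings determines those readings. Indeed:

- given $\xi$ alone, $P(w=1\mid\xi)=c(1+c\xi)/2$;
- given $\eta$, the support is $\{-\eta,0\}$;
- given both, these two values have odds $c(1-c\xi\eta):(1-c)$.

Take four layers $j=0,1,2,3$, whose noises are independent of one another and of the previous subsection. Choose their end bits so that
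$$\eta^0=\sigma^0,\qquad\eta^1=\sigma^1,\qquad\eta^2=\sigma^2,\qquad\xi^3=\sigma^3.$$
Arrange them in a block of nine pixels:

| pixel | components of the label | data |
|---|---|---|
| 0 | $e^0$ | $\xi^0$ |
| 1 | $w^0,e^1,\beta$ | $\xi^1$ |
| 2 | $w^0,w^1,e^2,\beta$ | $\xi^2$ |
| 3 | $w^0,w^1,w^2,e^3,\beta,\lambda$ | $\eta^0,\eta^1,\eta^2,\xi^3,M,L$ |
| 4 | $w^0,w^1,w^2,w^3,\beta$ | $w^0,\eta^3$ |
| 5 | $w^1,w^2,w^3,\beta$ | $\beta$ |
| 6 | $w^1,w^2,w^3$ | $w^1$ |
| 7 | $w^2,w^3$ | $w^2$ |
| 8 | $w^3$ | $w^3$ |

The joint law of labels and data is
$$\tfrac14\prod_{j=0}^3P(e^j,w^j)P(\xi^j\mid e^j)P(\eta^j\mid w^j)\;\times\;P(M,L\mid\sigma^0,\dots,\sigma^3,\beta,\lambda).$$
The last factor involves only pixel 3, so the data are CCI. The labels are a superposition of independent Markov chains along the block, so they form a Markov chain. Its law depends only on $c$.

To make the chain stationary, include the position in the block in both label and datum. This gives 521 classes. Add one blank class, also revealed by its datum. After pixel 8 or a blank, move to a blank or begin an independent block, with probability $1/2$ each. The chain is irreducible and aperiodic, and each position has stationary probability $1/10$.

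Every PP reveals its position, and different blocks are independent. By induction, IOU therefore acts on each block as if it were alone. We study a single block.

Let $m_j^t$ be the mean of $e^j$ under $\mathbf q_j^t$. The datum $w^j$ enters the window of pixel $j$ at time $\tau_j$, where $\tau_0=4$ and $\tau_1=\tau_2=\tau_3=5$. Define
$$G_j=\{\xi^j=\eta^j,\ w^j=0\}.$$
This event depends only on the noise of layer $j$, and has probability $(1-c)/2$.

**Lemma 3** *(i) Each $\mathbf q_i^t$ is a product over the components of $Y_i$. Every factor, except possibly that of the end bit, equals the corresponding factor of $\mathbf F_i^t$.*

*(ii) For $3\le t<\tau_j$, we have $m_j^t=c(\xi^j-\eta^j)/(1+c^2)$.*

*(iii) Let $t\ge\tau_j$. Off $G_j$, we have $m_j^t=E[e^j\mid\xi^j,\eta^j,w^j]$, so that $|m_j^t|\ge c$. On any event $H\subseteq G_j$ which pixel $j$ recognises at time $t-1$,*
$$m_j^t=c\,E[\sigma^j\mid\text{inputs at time }t-1].$$

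*Proof.* First, $\mathbf F_i^t$ is a product, and the factor from layer $j$ is the posterior given that layer's data in the window. If pixel 3 is outside the window, this follows from the independence of the layers and $\beta$. If it is inside, condition on $X_3$. The layers, $\beta$ and $\lambda$ are then independent, and layer $j$ depends on $X_3$ only through its own reading $\sigma^j$.

Whenever a factor of $\mathbf F_i^{t+1}$ can be computed from the inputs at time $t$, the tower property makes it the corresponding marginal of $\mathbf q_i^{t+1}$. We check this by induction on $t$.

- The factor for $\lambda$ always has mean $L$.
- The factor for $\beta$ has mean $\beta$ if the window contains pixel 5. Otherwise it has mean $M$ if the window contains pixel 3, and mean 0 if not. In each case it can be copied from an input.
- For a wire $w^j$, if the new window contains the datum $w^j$, then an input already shows its value. Otherwise the wire factors of the inputs determine the readings in their windows. These windows cover all readings in the new window, except for $\xi^j$ when $i=j+1$ and $t=0$. In that case $m_j^0=c\xi^j$ supplies it.

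Each label contains at most one end bit. Averaging $\mathbf F_i^{t+1}$ given the inputs thus alters at most one factor, which proves (i). Before time $\tau_j$, pixel $j$ recovers the readings in its window in the same way, and (3) gives (ii).

From time $\tau_j-1$ onwards its right neighbour shows $w^j$. By (3), for $t\ge\tau_j$ the mean $m_j^t$ is $w^j$ if $w^j\neq0$, and is $cE[\xi^j\mid\text{inputs}]$ otherwise. On $G_j$ we have $\xi^j=\sigma^j$, which gives the formula in (iii). On $\{w^j=0,\xi^j\ne\eta^j\}$, part (ii) reveals $\xi^j$, so $m_j^{\tau_j}=c\xi^j$. This value persists, because $w^j=0$ and $|m_j^t|=c$ force $\xi^j=m_j^t/c$. ∎

### Proof of theorem 1

We may assume $|p_k|<1$. Indeed, $(\sqrt c\,p_k)$ is honest for $Z$ times an independent bit of mean $\sqrt c$, so we can apply that case with $\sqrt c$ in place of $c$. We may also assume $Z$ fair. To do so, multiply $Z$ and all $p_k$ by one independent fair bit, and at the end condition on its being $+1$. This bit can be appended to $X_3$ without changing any PP.

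Use the model above, with $\phi=e^3$ at position 3 and $\phi=1$ elsewhere. By lemma 3, from time 4 onwards the PPs consist of the exact values of the wires and of $\beta$, the number $L$ at pixel 3, and the four means $m_j^t$. In particular $M$ has disappeared.

Let $B$ consist of $\beta$ and the four noises. Every variable of layer $j$ is a function of $(B,\sigma^j)$. On $G_j$, for $j\geq1$, layer $j$ shows only zeros at time 4. All events used below are determined by $B$. By independence, $B$ may be added to the conditioning in lemma 2, and so may $\sigma^0$ wherever $K$ is absent. Each step combines lemmas 1 and 3(iii).

**Step 1: on $G_0$, $m_0^t=cK$ for all $t\ge4$.**

Let $\mathcal J$ be generated by $B,K,L,M,\sigma^1,\sigma^2,Z$, so that $E[\sigma^0\mid\mathcal J]=K$. At time 3, pixel 1 shows both $w^0$ and $M$. Pixel 0 thus knows $K$ and recognises $G_0=\{m_0^3=0,w^0=0\}$. On this event its inputs are $\mathcal J$-measurable, so $m_0^4=cK$.

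On $G_0$ all PPs at time 4, and hence all later ones, are $\mathcal J$-measurable. Inductively, pixel 0 recognises $G_0=\{|m_0^t|<c\}$ and reads $K$ from its own PP. The claim follows.

**Step 2: on $G_1\setminus G_0$, $m_1^t=0$ for all $t\ge4$.**

On this event all PPs at time 4, and hence all later ones, are functions of $(B,\sigma^0,\sigma^2,L,Z)$. Given these, $\sigma^1$ has mean 0 by lemma 2(d). Pixel 1 recognises the event at time 4 from $m_0^4,m_1^4,w^1$. At later times it does so, inductively, as $\{|m_1^t|<c\le|m_0^t|\}$. This proves the claim.

Consequently, off $G_0\cap G_1$ and for $t\ge4$, the PP $\mathbf q_1^t$ is a function of $(B,\sigma^0,\sigma^1)$, and $0<|m_1^t|<c$ is impossible.

**Step 3: the exchange.** Put $G^*=G_0\cap G_1\cap G_2$. We claim that for $k\ge1$,
$$(m_1^{4+k},m_2^{4+k})=(cD_k,cD_k')\ \text{ on }G^*,\qquad m_2^{4+k}=cD_1'\ \text{ on }G_2\setminus G^*. \tag{4}$$

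At time 4, pixel 1 recognises $G_0\cap G_1\cap\{\xi^2=\eta^2\}$, which contains $G^*$. There its inputs amount to $(\beta,K)$, so lemma 2(a) gives $m_1^5=cD_1$.

Pixel 2 recognises $G_2$ at time 4, and sees $L$. On $G_2$ its inputs are measurable with respect to the σ-field $\mathcal J'$ generated by $B,\sigma^0,\sigma^1,L,Z$. Lemma 2(b,d) gives $E[\sigma^2\mid\mathcal J']=D_1'$. This proves (4) for $k=1$.

Assume (4) up to $k$. By step 2 and lemma 3(iii), at time $4+k$,
$$G_2=\{|m_2|<c\},\qquad G^*=\{0<|m_1|<c,\ |m_2|<c\}.$$
Pixels 1 and 2 recognise both events. There are three updates to check.

- On $G^*$ the inputs of pixel 1 amount to $(\beta,K,D_k,D'_k)$. By lemma 2(a) its next mean is $cD_{k+1}$.
- On $G^*$ pixel 2 sees $L$ and $D_k$. The PP of pixel 3 is determined by the time-4 PPs of pixels $3,\dots,8$ and the PPs of pixel 2 since time 4. So all inputs of pixel 2 are functions of $(B,L,Z,D_k,D'_{\le k})$. By lemma 2(b) its next mean is $cD'_{k+1}$.
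- On $G_2\setminus G^*$, step 2 shows that all PPs at pixels $1,\dots,8$ from time 4 onwards are $\mathcal J'$-measurable. The next mean of pixel 2 is again $cD_1'$.

This proves (4).

**Step 4: on $G=G^*\cap G_3$, $m_3^{6+k}=cp_k$ for all $k\ge0$.**

Let $H=G_2\cap G_3\cap\{w^0=w^1=0\}$, which contains $G$. Pixel 3 recognises $H$ at time 4, when its inputs on $H$ amount to $(\beta,L)$. Lemma 2(c) with $k=0$ gives $m_3^5=0$ there. At time 5 it recognises $H$ as $\{|m_2|<c,\ |m_3|<c,\ w^0=w^1=0\}$. Its only new input is $D_1'$, a function of $L$. Hence $m_3^6=0=cp_0$ on $H$.

Now let $k\ge1$, and suppose $m_3^{5+k}=cp_{k-1}$ on $G$. Since $D'_{k+1}\ne D_1'$ almost surely, (4) shows that at time $5+k$,
$$G=\{|m_2|<c,\ m_2\neq cD_1',\ |m_3|<c\}.$$
Pixel 3 computes $D_1'$ from $L$, so it recognises $G$. On $G$ its inputs amount to $(\beta,L,D'_{k+1},p_{k-1})$. Lemma 2(c) gives $m_3^{6+k}=cp_k$.

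Finally, $G$ is independent of $(Z,p)$. A given pixel is at position 3 of a block satisfying $G$ with probability $(1-c)^4/160$. After the two initial reductions, this gives $\delta=(1-\sqrt c)^4/320$. ∎

## Beyond the tooth-comb model

### Does it help to keep the data?

The proof used a pixel forgetting its own datum. Auto-context [10] keeps the image available at every stage. Its ideal four-connected form is
$$\mathbf q_i^{t+1}=\mathbf D\big(Y_i\mid (X_j,\mathbf q_j^t):\ |j-i|\le1\big),\qquad i\in\mathbb Z^2,$$
with $\mathbf q_i^0$ as before. In two dimensions this does not restore convergence.

**Theorem 3** *There are a stationary four-connected Markov field on finitely many classes (with hard constraints) and a map $\phi$ with the following property. For every honest sequence $(p_k)$ for a fair bit, there are CCI data under which the scheme above satisfies, on an event of probability $1/9$ independent of the sequence,*
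$$\mu_i^{2k+3}=\mu_i^{2k+4}=p_k\qquad(k\ge1).$$

*Proof.* Apply the construction of lemma 2 to the honest sequence $p_1,p_1,p_2,p_2,\dots$. For $j=1,2,3$, split $\sigma^j$ by the usual two-party secret sharing into an independent fair bit $a^j$ and $\bar a^j=a^j\sigma^j$.

Number the boundary of a $3\times3$ tile cyclically $0,\dots,7$, and leave the centre blank. Place the label components as follows:

- $a^j$ at pixels $0,\dots,j+2$, and $\bar a^j$ at pixels $j+2,\dots,7,0$;
- $\sigma^0$ at pixels $0,1,2$, and $\lambda$ at pixels $5,6,7,0$.

Pixel 0 has the datum $(K,L)$, and the others have none. Tile the plane independently, with a uniformly random offset, and include the position in each label and datum. Every component occupies an arc containing pixel 0. The label law is thus a product of site and edge factors, and the data are CCI.

A single share of each $\sigma^j$ is independent of the data and of the unshared bits. From time 2, pixels 2 and 6 therefore hold their final PPs, which amount to $K$ and $L$. The PP of pixel $j+2$, for $j=1,2,3$, amounts to its conditional mean of $\sigma^j=a^j\bar a^j$. Pixel 5 also shows $L$ from time 3.

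The three means vanish up to time 2, and at time 3 they are $D_1,0,0$. At time 4 they are $D_1,D_2',0$. Lemma 2(a,b,c) and the tower property now give, by induction on $k\geq1$:

- pixel 3 shows $D_{2k-1}$ at times $2k+1$ and $2k+2$;
- pixel 4 shows $D'_{2k}$ at times $2k+2$ and $2k+3$;
- pixel 5 shows $p_k$ at times $2k+3$ and $2k+4$.

Part (b) applies because the PP of pixel 5 is a function of $L$ and the earlier $D'$. Take $\phi=a^3\bar a^3$ at position 5. ∎

### Is coding essential?

The preceding models store infinitely many numbers in one PP. The last example needs no coding, and its updating functions are smooth. It is a row of four pixels, each with its own updating function, and is not a tooth-comb model.

Let $u,v,N_1,N_2,n_1,\dots,n_4$ be independent standard normal variables. Define intensities, classes and data by
$$I=(u,\ v+\tfrac u2,\ u+v,\ v),\qquad Y_i=\operatorname{sign}(I_i+n_i),\qquad X=\Big(I_1,\ I_2+\tfrac{N_1}{a},\ I_3+\tfrac{N_2}{b},\ I_4\Big).$$

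**Theorem 4** *There is $\varepsilon>0$ such that, for all $a\in(2-\varepsilon,2)$ and $b\in(1,1+\varepsilon)$, the IOU probability of pixel 2 almost surely has no limit.*

*Proof.* Given Gaussian observations, a PP is a strictly increasing smooth function of the conditional mean of $I_i$. Pixels 1 and 4 therefore show $u$ and $v$ at all times. Write $N=(N_1,N_2)$ and identify $\mathbb R^2$ with $\mathbb C$. We claim that at time $k\ge1$ the conditional means of $I_2$ and $I_3$ are
$$\frac u2+\frac{|\alpha_k|^2v+\alpha_k\cdot N}{1+|\alpha_k|^2},\qquad v+\frac{|\gamma_k|^2u+\gamma_k\cdot N}{1+|\gamma_k|^2}, \tag{5}$$
for deterministic vectors $\alpha_k,\gamma_k$. This holds at time 1 with $\alpha_1=a+\mathrm ib$ and $\gamma_1=a/2+\mathrm ib$.

Write $\bar\alpha_k\gamma_k=x_k+\mathrm iy_k$, and suppose $y_k\ne0$. After removing $u$, the inputs of pixel 2 are equivalent to the vector $\alpha_{k+1}v+N$, where
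$$\alpha_{k+1}\cdot\alpha_k=|\alpha_k|^2,\qquad\alpha_{k+1}\cdot\gamma_k=1+|\gamma_k|^2 .$$
Pixel 3 is treated likewise. Hence (5) persists, with
$$\alpha_{k+1}=\alpha_k(1+\mathrm it_k),\qquad t_k=\frac{1+|\gamma_k|^2-x_k}{y_k},$$
$$\gamma_{k+1}=\gamma_k(1+\mathrm is_k),\qquad s_k=\frac{x_k-(1+|\alpha_k|^2)/2}{y_k}.$$
Substituting $x_{k+1}+\mathrm iy_{k+1}=(x_k+\mathrm iy_k)(1-\mathrm it_k)(1+\mathrm is_k)$ gives the exact identities
$$s_{k+1}=t_k+\frac{t_k^2}{2y_{k+1}},\qquad t_{k+1}=s_k-\frac{s_k^2}{y_{k+1}}. \tag{6}$$

Initially $y_1=ab/2$, and both $t_1=(1-a^2/4)/y_1$ and $s_1=(b^2-1)/(2y_1)$ are positive and $O(\varepsilon)$. As long as $y_k\in[0.9,1.1]$, and for small $\varepsilon$, (6) shows that each of $z=s$ and $z=t$ stays positive and satisfies
$$z_k-z_k^2\le z_{k+2}\le z_k-\tfrac13z_k^2. \tag{7}$$
Summing gives $\sum(s_k^2+t_k^2)=O(\varepsilon)$ over this period.

A single step changes $y_k$ by $O(\varepsilon)$. So, up to and including a first exit from the interval, $y_k$ is positive and
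$$|\alpha_k|^2=5+O(\varepsilon),\qquad|\gamma_k|^2=2+O(\varepsilon),\qquad x_k=\tfrac12(1+|\alpha_k|^2)+s_ky_k=3+O(\varepsilon).$$
Then $y_k^2=|\alpha_k|^2|\gamma_k|^2-x_k^2=1+O(\varepsilon)$, so there is no exit.

By (7), $t_k$ is of exact order $1/k$. Thus $|\alpha_k|$ converges while $\arg\alpha_k\to\infty$ in vanishing steps. The conditional variance of $I_2$ converges, but its conditional mean (5) has no limit when $N\ne0$. Neither, therefore, has the PP. ∎

## Conclusions

We have proved the following about optimal relaxation:

- In the tooth-comb model, every honest sequence occurs at a fixed positive fraction of pixels, up to a delay of six iterations and a factor as close to 1 as we please. Changing the data distributions alone suffices. (Theorem 1.)
- The PPs and the MAP labels need not converge, even when a window of 17 pixels gives the exact posterior. Knowing the label chain gives no bound on the number of useful iterations. (Theorem 2.)
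- Retaining the data does not restore convergence for two-dimensional Markov fields. (Theorem 3.)
- Outside the tooth-comb model, non-convergence occurs with two classes, Gaussian data and an open set of noise levels. (Theorem 4.)

Theorems 1–3 use many classes, hard constraints between neighbouring labels, and exact real-valued PPs. They do not decide convergence for two-class or strictly positive chains. They do show that any convergence theorem for trained relaxation must assume more than the Markov property and class-conditional independence.
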